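# No Nyquist Rate for Closed-Form ODE Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

D-CODE discovers closed-form ordinary differential equations (ODEs) without estimating time derivatives. It still reconstructs each trajectory between its samples, so it fails when the sampling step or the noise is large. We show that, for almost every nonlinear polynomial system in two or more variables, neither quantity limits discovery. We introduce a variational objective that integrates by parts over initial states rather than over time. It uses two samples per trajectory, is quadratic in the candidate equation, and has no time-discretization error. Our main theorem states that its only zeros among *all* closed-form vector fields, of any length, are the constant multiples of the true one. This holds at *every* sampling step, provided that some trajectory from the sampled region is not periodic. It also holds for the Lorenz system and the glycolytic oscillator. From $N$ trajectories with uniform initial states and noise of unknown law and arbitrary size, we then recover the coefficients at rate $N^{-1/2}$, and the functional form with exponentially small failure probability. In contrast, the Gompertz and logistic models have closed-form aliases at every step.

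## 1 Introduction

Measurements of a dynamical system are often far apart in time. The governing equation describes what happens between them, and different equations may produce identical samples. This ambiguity is called *aliasing*. The usual remedy is to sample above a Nyquist rate.

Qian et al. (2022) proposed D-CODE to discover closed-form ODEs from noisy and infrequent samples. Its objective needs the trajectories but not their derivatives. Their guarantee assumes that the estimated trajectories converge to the true ones, which requires ever denser sampling. They list large steps and large noise among the failure modes.

This leaves a basic question: at a fixed, arbitrarily large step, do the data still single out one closed-form equation? If so, can it be found without solving an ODE for every candidate?

The difficulty is the size of the search space. Closed-form expressions approximate every continuous function on a compact set. With cosines and logarithms, they can also oscillate in step with the sampling clock. Counting parameters does not exclude such aliases, and some ODEs do have them.

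In this work, we answer both questions positively.

1. We give a variational formulation that is exact at every step (Proposition 1).
2. We show that three algebraic conditions, none involving the step, make its closed-form solution unique up to scale, unless the sampled map is algebraic (Theorem 1).
3. We verify these hypotheses at all steps for almost every polynomial system, and for both multivariate benchmarks of D-CODE (Theorem 2).
4. We derive discovery guarantees at any step and any noise level (Theorem 3).

## 2 Background and problem setting

The true system is $\dot x=f^*(x)$, where $f^*$ is a real polynomial vector field on $\mathbb R^J$. Initial states lie in a bounded open box $U$. The step $\Delta>0$ is arbitrary, subject only to the solutions from $\overline U$ existing on $[0,\Delta]$. The *sampled map* $\Phi$ sends $x(0)$ to $x(\Delta)$, and $\Phi'$ is its Jacobian matrix. We observe

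$$y_i(0)=x_i(0)+\epsilon_i(0),\qquad y_i(\Delta)=\Phi(x_i(0))+\epsilon_i(\Delta),\qquad i\le N.$$

We call $U$ *aperiodic* if at least one trajectory starting in $U$ is neither periodic nor constant.

**Closed form.** An *elementary field at a point $p$* is a field $\mathbb C(x)(\theta_1,\dots,\theta_n)$ of meromorphic germs at $p$ in which each $\theta_i$ is algebraic over the preceding field, or satisfies

$$\mathrm d\theta_i=\mathrm da/a\quad\text{or}\quad \mathrm d\theta_i/\theta_i=\mathrm da$$

for some $a$ in that field. An analytic function is *closed-form* if its germs lie in elementary fields on a dense open subset of its domain.

This covers expressions built from real constants and the D-CODE operations $\{+,-,\times,\div,\log,\cos,\text{power}\}$, away from their singularities. There is no bound on length. A candidate need only be defined on $U\cup\Phi(U)$. If these two sets are disjoint, it may use a different expression on each.

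**Variational formulation.** Let $b(x)$ be the product of the $2J$ affine functions defining the faces of $U$. Orthonormalize the polynomials $b(x)x^\alpha$ to obtain testing functions $g_1,g_2,\dots$. They vanish on $\partial U$ and form a Hilbert basis of $L^2(U)$.

**Definition 1.** For a vector field $f$ and $j\le J$, let

$$C_j(f,\Phi,g)=\int_U f_j(\Phi(x))\,g(x)\,dx+\int_U\Phi_j(x)\operatorname{div}(gf)(x)\,dx. \tag{1}$$

This functional is linear in $f$. It involves neither derivatives of $\Phi$ nor states at intermediate times.

**Proposition 1.** *If $f$ is $C^1$ near $\overline U\cup\Phi(\overline U)$, then*

$$\sum_{j\le J}\sum_{s\ge1}C_j(f,\Phi,g_s)^2=\|f\circ\Phi-\Phi'f\|^2_{L^2(U)}.$$

*Every $C^1$ field whose time-$\Delta$ map on $U$ is $\Phi$, including $f^*$, satisfies*

$$f\circ\Phi=\Phi'f\quad\text{on }U. \tag{2}$$

## 3 Related work

Table 1: Objectives for learning an ODE from sampled data.

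| Method | No derivative estimate | No ODE solve per candidate | No time-discretization error |
|---|---|---|---|
| Two-step regression | × | ✓ | × |
| Trajectory fitting | ✓ | × | ✓ |
| D-CODE, weak SINDy | ✓ | ✓ | × |
| Equation (1) | ✓ | ✓ | ✓ |

### 3.1 Learning from infrequent samples

Weak formulations in time were used by Brunel et al. (2014), Messenger & Bortz (2021) and Qian et al. (2022). Nguyen & Malysheva (2026) give a weak-form estimator for distribution snapshots, which also carries a time-discretization bias. Botvinick-Greenhouse et al. (2023) handle slow sampling by fitting an invariant measure through PDE-constrained optimization.

The closest sampling theorem is that of Zeng et al. (2022). They derive a critical step from the Koopman spectrum, for a class of competitors defined by a spectral bound. We show that, for closed-form competitors, there is typically no critical step.

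Equation (2) is classical, and in one dimension it is Julia's equation. Alfaro Vigo et al. (2020) used it to reconstruct scalar ODEs. Hansen & Scheinkman (1995) used the analogous commutation of a Markov generator with its transition operator to obtain moment conditions valid at any step. Our contribution is to determine all closed-form solutions of (2) and to derive discovery guarantees from this.

### 3.2 Differential algebra

Our descent through elementary fields follows Prelle & Singer (1983) and Singer (1992). Our use of Kähler differentials follows Ax (1971).

The absence of invariant algebraic structures for generic vector fields is essentially known from Coutinho & Pereira (2006), Pereira (2012) and Jaoui (2023), and Lemma 3 is close to Jaoui's minimality criterion. Those works do not treat sampled maps. We prove the versions that we need directly.

## 4 Method

### 4.1 The algorithm

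**Preprocessing.** Estimate the sampled map, or just the integrals in (1). For polynomial $f$, these integrals are linear combinations of moments of $(x(0),x(\Delta))$. The noise can be removed from such moments exactly (Appendix A.7).

**Optimization.** Over a class of candidates normalized to exclude zero, minimize

$$O_S(f,\widehat\Phi)=\sum_{j\le J}\sum_{s\le S}C_j(f,\widehat\Phi,g_s)^2. \tag{3}$$

Any symbolic regression optimizer can be used. For a linear library, this step is one singular value decomposition.

**Calibration.** The objective leaves one scalar undetermined, namely the unit of time. A one-dimensional search fixes it. This is the only step that solves an ODE, and it solves only the equation already selected.

### 4.2 Theoretical results

Write $D=f^*\cdot\nabla$, and let $[\cdot,\cdot]$ be the Lie bracket.

**Definition 2.** A polynomial field $f^*$ with $J\ge2$ is *irreducible* if:

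- **(I1)** no nonconstant $Q\in\mathbb C[x]$ divides $DQ$;
- **(I2)** no $\mathbb C(x)$-subspace $W\subset\mathbb C(x)^J$ with $f^*\in W$ and $1<\dim W<J$ satisfies $[f^*,W]\subset W$;
- **(I3)** $\operatorname{div}f^*\ne0$ at some complex zero of $f^*$.

Condition (I1) excludes invariant algebraic hypersurfaces. Condition (I2) is automatic in the plane. We call $\Phi$ *algebraic* if all its components are algebraic over $\mathbb C(x)$.

**Theorem 1 (Rigidity).** *Suppose that $f^*$ is irreducible and $\Phi$ is not algebraic.*

*(a) If closed-form functions $u,v$ satisfy $u=v\circ\Phi$ on $U$, then $u$ is constant.*

*(b) If a closed-form vector field $f$ satisfies (2), then $f=cf^*$ on $U\cup\Phi(U)$ for a constant $c$.*

Part (a) rules out every exact closed-form identity $u(x(0))=v(x(\Delta))$ along individual trajectories. Part (b) shows that comparing different trajectories nevertheless determines the equation.

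**Theorem 2 (Every sampling step).** *The hypotheses of Theorem 1 hold for every $\Delta$ in each of the following cases.*

*(a) $J\ge2$, $d\ge2$, $f^*$ lies outside a Lebesgue-null set of the polynomial fields of degree at most $d$, and $U$ is aperiodic. The null set depends only on $J$ and $d$.*

*(b) $U$ is any box and $f^*$ is the Lorenz field*

$$\dot x=a(y-x),\qquad \dot y=x(r-z)-y,\qquad \dot z=xy-bz,$$

*with $a,b>0$ and $b\notin\{1,2a,6a-2\}$.*

*(c) $U$ lies in the positive quadrant and $f^*$ is the glycolytic oscillator*

$$\dot x=a-bx-xy^2,\qquad \dot y=-y+bx+xy^2,$$

*with $a,b>0$ and $2a^2\ne(a^2+b)(1+a^2+b)$.*

**Corollary 1 (No aliasing).** *Under the hypotheses of Theorem 1, let $U$ be aperiodic. If a closed-form ODE on a connected domain has time-$\Delta$ map $\Phi$ on $U$, then it is $\dot x=f^*(x)$.*

**Noisy data.** We now take the initial states to be independent and uniform on $U$, as in the simulations of Qian et al. The noise vectors are i.i.d., independent of the states, and have finite moments of all orders. Their law is unknown and their variance is unrestricted.

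Let $X$ be a compact set containing $\overline U\cup\Phi(\overline U)$. A *form class* is a set of closed-form fields, analytic near $X$ and not identically zero on $U$, that is compact for the norm $\sup_X|f|+\sup_U|\operatorname{div}f|$. The standard example is one expression whose constants range over a compact set on which it is nonsingular and nonzero.

**Theorem 3 (Discovery).** *Assume the hypotheses of Theorem 1, and fix a sufficiently large $S$. The constants $c,C>0$ below do not depend on $N$ or $t$.*

*(a) Consider finitely many form classes, at least one of which contains a multiple of $f^*$. There is an estimate $\widehat\Phi$ such that, with probability at least $1-Ce^{-cN}$, every minimizer of (3) over their union lies only in classes that contain a multiple of $f^*$.*

*(b) Let $U$ be aperiodic. Suppose that upper bounds are known for the degree of $f^*$, its coefficients, and the states visited during $[0,\Delta]$. Then the algorithm, applied to the monomial library, returns $\widehat f$ whose coefficient error satisfies*

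$$\mathbb P\Big(\|\widehat f-f^*\|>C\sqrt{t/N}\Big)\le e^{-t},\qquad 1\le t\le cN.$$

In (b), thresholding at any fixed positive level below the smallest nonzero coefficient magnitude recovers exactly the true monomials, with exponentially small failure probability. The rate $N^{-1/2}$ is optimal under Gaussian noise, since the Kullback–Leibler divergence between the data laws for $f^*$ and $(1+h)f^*$ is $O(Nh^2)$.

## 5 The benchmark systems

**Lorenz system.** The parameters $(a,r,b)=(10,28,8/3)$ satisfy Theorem 2(b). Every box is aperiodic, because the flow contracts volume. Thus two noisy samples per trajectory suffice, however many Lyapunov times separate them. The trajectories need not be near the attractor.

**Glycolytic oscillator.** The parameters $(a,b)=(0.75,0.1)$ of Qian et al. satisfy Theorem 2(c). Their box $(0,0.1)^2$ is aperiodic, because trajectories enter it from outside the forward-invariant quadrant.

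**Growth models.** Here the conclusion fails at every step. Suppose that a system has a closed-form *clock*, meaning a function $T$ with $DT=1$. Then

$$f=\frac{f^*}{1+\tfrac12\cos(2\pi T/\Delta)} \tag{4}$$

has the same orbits as $f^*$. It advances $T$ by $\Delta$ in time $\int_{T_0}^{T_0+\Delta}(1+\frac12\cos(2\pi s/\Delta))\,ds=\Delta$. The two equations therefore give identical samples at all multiples of $\Delta$.

The Gompertz model $\dot x=-\theta_1x\log(\theta_2x)$ and the generalized logistic model $\dot x=\theta_1x(1-x^{\theta_2})$ have the respective clocks

$$-\frac1{\theta_1}\log(-\log(\theta_2x)),\qquad \frac1{\theta_1\theta_2}\log\frac{x^{\theta_2}}{1-x^{\theta_2}}$$

on their growth intervals. Their aliases (4) use only D-CODE's operations. Regularly spaced data cannot exclude them, and a preference for short expressions is needed.

## 6 Discussion on failure modes and open challenges

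**Necessity of the assumptions.** Scalar polynomial ODEs and typical linear systems have local closed-form clocks, so Theorem 2(a) needs both $J\ge2$ and $d\ge2$. Every analytic system has an analytic clock in a flow box, so "closed-form" cannot be replaced by "analytic" in Theorem 1.

**Size of the constants.** The required $S$ and the constants in Theorem 3 depend on the system, the step and the noise. We do not bound them, and we expect them to deteriorate quickly as $\Delta$ grows. We report no experiments.

**Other settings.** The competitors are arbitrary closed forms, but the true field is polynomial and fully observed. Theorem 3 also uses the known initial distribution, whereas Theorems 1 and 2 do not. We leave non-polynomial true fields and hidden variables open.

## A Theoretical results: proofs

### A.1 Variational formulation

*Proof of Proposition 1.* Since $g_s$ vanishes on $\partial U$, integration by parts gives $C_j(f,\Phi,g_s)=\langle f_j\circ\Phi-f\cdot\nabla\Phi_j,\,g_s\rangle$. Parseval's identity gives the first claim. For the second, let $\varphi_t$ be the flow of $f$, and differentiate $\varphi_t\circ\varphi_\Delta=\varphi_\Delta\circ\varphi_t$ at $t=0$. ∎

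### A.2 Irreducibility over elementary fields

In A.2–A.6 we write $f$ for the true field and $L_f$ for the Lie derivative. A subspace $W$ is *invariant* if $[f,W]\subset W$.

In this subsection, $f$ is irreducible and $\mathbb C(x)=E_0\subset\dots\subset E_n=E$ is an elementary tower. The partial derivatives preserve each $E_i$ and extend uniquely to its algebraic closure $\overline E_i$.

**Constant terms.** If $\theta=\theta_i$ is algebraic over $E_{i-1}$, then $\overline E_i=\overline E_{i-1}$. Otherwise, embed $\overline E_i$ in the field of Puiseux series in $\theta^{-1}$ over $\overline E_{i-1}$. By uniqueness of extension, the partial derivatives act term by term. They do not raise the leading exponent, because $\partial_j\theta/\theta$ lies in $E_{i-1}$ or in $\theta^{-1}E_{i-1}$.

Call a series *bounded* if it has no positive powers of $\theta$. On bounded series, taking the constant term is a ring homomorphism that commutes with every $\partial_j$.

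**Lemma 1.** *No invariant subspace $W\subset\overline E^J$ containing $f$ has $1<\dim W<J$.*

*Proof.* Suppose that such a $W$ exists over $\overline E_i$, with $\theta_i$ transcendental. Choose a Plücker coordinate with the largest leading exponent. Normalizing the corresponding block to the identity gives a basis with bounded entries. The coordinates in this basis of any bounded vector of $W$ are bounded. Taking constant terms therefore gives an invariant subspace over $\overline E_{i-1}$, of the same dimension and containing $f$.

We may thus assume that $W$ is algebraic over $\mathbb C(x)$. It is a finitely valued holomorphic distribution outside an algebraic hypersurface $\Sigma$. By (I1), $f$ is transverse to every component of $\Sigma$ at a general point. There we choose coordinates $(s,z)$ with $f=\partial_s$ and $\Sigma=\{s=0\}$.

Invariance says that each branch of $W$ is independent of $s$. A small loop around $\Sigma$ therefore fixes every branch. The conjugates of these loops generate $\pi_1(\mathbb C^J\setminus\Sigma)$. So $W$ is single-valued, hence rational, contradicting (I2). ∎

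**Lemma 2.** *No nonzero 1-form $\alpha$ over $\overline E$ satisfies $L_f\alpha=0$.*

*Proof.* We first show by induction on $i$ that no 1-form $\beta$ over $\overline E_i$ satisfies

$$\beta(f)=h,\qquad L_f\beta=\mathrm dh,\qquad\text{with }h=1\text{ or }h=-\operatorname{div}f. \tag{5}$$

For $i=0$, averaging over Galois conjugates makes $\beta$ rational. By (I1), a pole of order $m\ge1$ along an irreducible hypersurface would give $L_f\beta$ a pole of order $m+1$. So $\beta$ is polynomial. Then $h$ vanishes at every zero of $f$, contradicting (I3).

For the induction step, we may assume that $\theta=\theta_i$ is transcendental. If $\beta$ is bounded, its constant term solves (5) over $\overline E_{i-1}$. Otherwise $\beta=\theta^q\beta_0+\cdots$, with $q>0$ and $\beta_0\ne0$. The leading terms of (5) give

$$\beta_0(f)=0,\qquad L_f\beta_0=-q(Da)\beta_0.$$

Here $\mathrm d\theta/\theta=\mathrm da$ in the exponential case, and we put $a=0$ in the logarithmic case. The kernel of $\beta_0$ is invariant and contains $f$, so $J=2$ by Lemma 1.

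Write $\beta_0=\mu\nu$, where $\nu=f_1\mathrm dx_2-f_2\mathrm dx_1$. Since $L_f\nu=(\operatorname{div}f)\nu$, the closed form $\mathrm d\mu/\mu+q\,\mathrm da$ solves (5) over $\overline E_{i-1}$ with $h=-\operatorname{div}f$. This completes the induction.

Now suppose that $L_f\alpha=0$ and $\alpha\ne0$. Then $D(\alpha(f))=0$. If $\alpha(f)\ne0$, the form $\alpha/\alpha(f)$ solves (5). If $\alpha(f)=0$, Lemma 1 forces $J=2$. Then $\alpha=\mu\nu$, and $\mathrm d\mu/\mu$ solves (5). ∎

**Invariant subspaces.** It follows that the only invariant subspaces of $E^J$ are $0$, $Ef$ and $E^J$. Indeed, if $W\ne0$ is invariant and $f\notin W$, then $W\oplus Ef=E^J$ by Lemma 1. The form with kernel $W$ and value $1$ on $f$ then contradicts Lemma 2.

Dually, the space $A$ of 1-forms over $E$ has exactly one nonzero proper $L_f$-stable subspace, namely $A_0=\{\alpha:\alpha(f)=0\}$.

**Lemma 3.** *If $\mathbb C\subsetneq K\subset E$ is a subfield with $DK\subset K$, then $x_1,\dots,x_J$ are algebraic over $K$.*

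*Proof.* Let $\Omega$ be the space of Kähler differentials of $E/\mathbb C$, with universal derivation $\delta$. It is a differential module under

$$L(u\,\delta v)=(Du)\,\delta v+u\,\delta(Dv).$$

Since $f$ is polynomial, the span of the $\delta x_j$ is a submodule, which we identify with $(A,L_f)$. The projection $\pi:\Omega\to A$ given by $\pi(\delta u)=\mathrm du$ commutes with $L$.

Each transcendental generator of the tower supplies an element $\delta\theta-\delta a/a$ or $\delta\theta/\theta-\delta a$ of $\ker\pi$. By triangularity, these elements form a basis of $\ker\pi$. Each is killed by $L$, because $L(\delta a/a)=\delta(Da/a)$. Hence $\Omega/A\cong\ker\pi$ is a direct sum of copies of the trivial module $(E,D)$.

Let $B$ be the submodule spanned by $\delta K$. Since $K$ contains a nonconstant function, $\pi(B)\ne0$, and so $\pi(B)\supset A_0$. If $B\cap A=0$, then $B$ embeds in $\Omega/A$. By the Jordan–Hölder theorem, the simple module $A_0$ would then be trivial, contradicting Lemma 2. Therefore $B\supset A_0$.

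Since $\Omega/B=\Omega_{E/K}$, the $x_j$ are algebraically dependent over $K$. Write a relation as $\sum_lk_lP_l(x)=0$, with distinct monomials $P_l$ and nonzero $k_l\in K$.

Suppose that $A\not\subset B$. Choose a linear functional on $\Omega$ that vanishes on $B$ but not on $A$. It kills $A_0$, so after scaling it defines a $K$-linear derivation $D_0$ of $E$ with $D_0x=f(x)$. Applying $D_0$ repeatedly gives

$$\sum_lk_l\,D^mP_l=0\qquad\text{for all }m\ge0.$$

Thus the Wronskian of the $P_l$ vanishes, and they are linearly dependent over the $D$-constants of $\mathbb C(x)$. These constants are just $\mathbb C$: if $D(P/Q)=0$ with $P,Q$ coprime, then $P\mid DP$ and $Q\mid DQ$, and (I1) applies. This contradicts the independence of distinct monomials.

Hence $A\subset B$, which says that every $x_j$ is algebraic over $K$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Choose $p\in U$ so that the given germs at $p$ and $\Phi(p)$ are elementary. Finitely many elementary germs at one point lie in a common elementary field. By Proposition 1, composition with $\Phi$ commutes with $D$.

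**Part (a).** Suppose that $u=v\circ\Phi$ for nonconstant, possibly complex, elementary germs. By Lemma 3 at $\Phi(p)$, the coordinate functions are algebraic over $\mathbb C(v,Dv,\dots)$. Composing with $\Phi$ shows that its components are algebraic over $\mathbb C(u,Du,\dots)$. They therefore lie in an elementary field at $p$.

The subfield $\mathbb C(\Phi)$ is $D$-stable, because $D\Phi=f\circ\Phi$. By Lemma 3 at $p$, the $x_j$ are algebraic over it. So $\mathbb C(x,\Phi)$ has transcendence degree $J$, and $\Phi$ is algebraic. This is a contradiction.

**Part (b).** Let $Z$ be the complex vector space of elementary vector field germs $v$ at $p$ whose pushforward $\Phi_*v$ is elementary at $\Phi(p)$. It contains $f$ and the given solution of (2). Also $[f,Z]\subset Z$, since $\Phi_*$ preserves brackets and fixes $f$.

Choose a maximal family $v_1,\dots,v_k\in Z$ that is linearly independent over the meromorphic germs. Any $v\in Z$ can be written as $\sum a_iv_i$. Cramer's rule shows that each $a_i$ is elementary at $p$. Applied to the pushforwards, it shows that $a_i\circ\Phi^{-1}$ is elementary at $\Phi(p)$. By the proof of (a), each $a_i$ is constant. Thus $\dim_{\mathbb C}Z=k$.

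The span of $Z$ over an elementary field containing its entries is invariant and contains $f$. By Lemma 1, $k=1$ or $k=J$.

Suppose that $k=J$. The endomorphism $[f,\cdot]$ of $Z$ kills $f$, so some nonzero linear functional $\alpha:Z\to\mathbb C$ kills its image. Extend $\alpha$ to a 1-form using the basis $v_i$. Then

$$(L_f\alpha)(v_i)=D(\alpha(v_i))-\alpha([f,v_i])=0,$$

contradicting Lemma 2. Hence $Z=\mathbb Cf$. Analyticity extends the conclusion to $U$, and (2) extends it to $\Phi(U)$. ∎

**Corollary 1.** By Proposition 1 and part (b), the competing field is $cf$. The flow of $f$ at times $c\Delta$ and $\Delta$ then agrees on $U$. Aperiodicity forces $c=1$. ∎

### A.4 Almost every polynomial system

Let $\mathcal P$ be the space of complex polynomial fields of degree at most $d$. We discard countably many proper algebraic subsets of $\mathcal P$. Their real points form a null set.

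**Step 1: a trace identity.** Fix $n$ and $k\in\{0\}\cup\{2,\dots,J-1\}$. Let $\mathcal X$ consist of the pairs $(f,\kappa)$, with $\deg\kappa<d$, for which some nonzero polynomial $k$-vector $w$ of degree at most $n$ satisfies

$$L_fw=\kappa w,\qquad\text{and }f\wedge w=0\text{ if }k>0. \tag{6}$$

A failure of (I1) gives a nonconstant solution with $k=0$. A failure of (I2) gives a solution with $k=\dim W$: take a generator of $\Lambda^kW$ with coprime polynomial coefficients.

The set $\mathcal X$ is algebraic, because $w$ ranges over a projective space. By compactness, $\|\kappa w\|\ge c_n\|\kappa\|\|w\|$ with $c_n>0$. Thus $\|\kappa\|\le C\|f\|$ on $\mathcal X$. The fibres of $\mathcal X\to\mathcal P$ are bounded affine varieties, hence finite.

Suppose that this projection is dominant. On a dense Zariski-open set, the fibre has a fixed number $M\ge1$ of points, and their sum $\tau(f)$ is a rational function of $f$. Since $\|\tau(f)\|\le MC\|f\|$, Riemann's extension theorem and Liouville's theorem make $\tau$ linear.

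The map $\tau$ commutes with affine changes of coordinates. In particular, $\tau(f)(0)$ is a $GL_J$-invariant linear functional. Invariance under scalar matrices shows that it depends only on $f'(0)$, and invariance under conjugation makes it a multiple of the trace. Translations then give $\tau(f)=c\operatorname{div}f$. Passing to limits, for *every* $f\in\mathcal P$ we obtain

$$c\operatorname{div}f=\kappa_1+\dots+\kappa_M\qquad\text{for some }(f,\kappa_i)\in\mathcal X. \tag{7}$$

**Step 2: two test fields.** First take $f(x)=x$ and $k\ge2$. A solution of (6) is homogeneous of some degree $m$, and $\kappa=m-k$. The condition $x\wedge w=0$ forces $m\ge1$, since $k<J$. By (7),

$$c\in\mathbb Q,\qquad c\ge-M(k-1)/J. \tag{8}$$

Next take a field of the type introduced by Shamsuddin (1977),

$$f_0=\partial_s+\sum_{i=1}^{J-1}(\gamma_isy_i+1)\,\partial_{y_i},$$

with the $\gamma_i$ linearly independent over $\mathbb Q$. We check that it satisfies (I1).

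Let $f_0Q=\kappa Q$ with $Q\ne0$. The field does not raise the degree in $y$, so $\kappa$ depends only on $s$. A term $q(s)y^\alpha$ of top degree in $y$ satisfies $q'+(\alpha\cdot\gamma)sq=\kappa q$. Hence $q$ is constant, $\kappa=(\alpha\cdot\gamma)s$, and $\alpha$ is unique. If some $\alpha_i>0$, the coefficient $r(s)$ of $y^{\alpha-e_i}$ satisfies $r'-\gamma_isr=-\alpha_iq$. This has no polynomial solution, so $Q$ is constant.

For $k\ge2$, a solution of (6) for $f_0$ has the form $\sum_{|I|=k-1}q_I\,f_0\wedge\partial_{y_I}$ with polynomial $q_I$. Since $[f_0,\partial_{y_i}]=-\gamma_is\,\partial_{y_i}$, each nonzero $q_I$ divides $f_0q_I$. It is therefore constant, and $\kappa=-s\sum_{i\in I}\gamma_i$.

Now $\operatorname{div}f_0=s\sum_i\gamma_i$ and $c$ is rational. Comparing coefficients of the $\gamma_i$ in (7) gives $c=-M(k-1)/(J-1)$, which contradicts (8). So the projection is not dominant for $k\ge2$, and (I2) holds generically.

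For $k=0$, the projection is always dominant, and the field $f_0$ gives $c=0$.

**Step 3: conditions (I1) and (I3).** A generic $f$ has the following two properties.

- No nonzero polynomial of degree below $d$ vanishes at all zeros of $f$. This constructible condition holds in a neighbourhood of $(x_j^d-1)_{j\le J}$, and hence on a Zariski-open set. In particular, $f$ has a zero.
- At every zero $p$, the eigenvalues $\lambda_1,\dots,\lambda_J$ of $f'(p)$ are linearly independent over $\mathbb Q$. Indeed, $\{(f,p):f(p)=0\}$ is irreducible of dimension $\dim\mathcal P$, and each integer relation defines a proper subvariety.

These give (I3). If $DQ=\kappa Q$ with $Q\neq0$, the lowest Taylor term of $Q$ at a zero $p$ gives $\kappa(p)=m\cdot\lambda$, where $m\in\mathbb N^J$ and $|m|=\operatorname{ord}_pQ$.

For generic $f$, the sum of all cofactors $\kappa$ in the fibre is zero by Step 2. Independence of the eigenvalues forces every such $m$ to be zero. Thus each $\kappa$ vanishes at all zeros of $f$, so $\kappa=0$. The same Taylor argument applied to $Q-Q(p)$ shows that $Q$ is constant. This proves (I1).

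**Step 4: the sampled map is not algebraic.** Let $f_d$ be the homogeneous part of degree $d$. For fixed $v\ne0$, the map $f_d\mapsto(f_d(v),\operatorname{div}f_d(v))$ is onto $\mathbb C^{J+1}$. Counting dimensions shows that generically, for all $v\ne0$,

$$f_d(v)\ne0,\qquad f_d(v)=-\frac v{d-1}\ \Longrightarrow\ \operatorname{div}f_d(v)\notin\mathbb Q. \tag{9}$$

Suppose that $\Phi$ is algebraic, and put $\rho=\det\Phi'$. By Liouville's formula, all branches satisfy

$$D\Phi=f\circ\Phi,\qquad D\rho/\rho=(\operatorname{div}f)\circ\Phi-\operatorname{div}f. \tag{10}$$

Let $\Sigma$ be a hypersurface containing the singularities of all branches and the zeros of $\rho$. By (I1), the complex trajectory $x(s)$ through a general point of any component of $\Sigma$ crosses it transversally, say at $s=0$. Each branch gives a convergent Puiseux solution $y(s)=\Phi(x(s))$ of $\dot y=f(y)$.

If $y=vs^{-q}+\cdots$ with $q>0$ and $v\ne0$, leading terms give $q=1/(d-1)$ and $f_d(v)=-v/(d-1)$. By (10), the leading exponent of $\rho(x(s))$ equals $\operatorname{div}f_d(v)$. That exponent is rational, contradicting (9).

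So $y$ is bounded, and by uniqueness it is the holomorphic solution through $y(0)$. Thus $\Phi$ has neither branching nor poles along $\Sigma$, and it is a polynomial map.

Now (10) and (I1) make $\rho$ constant, so composition with $\Phi$ fixes $\operatorname{div}f$. It therefore fixes the field generated by all $D^m\operatorname{div}f$. Generically $\operatorname{div}f$ is nonconstant, and Lemma 3 shows that $\mathbb C(x)$ is a finite extension of this field. Hence $\Phi^\ell=\mathrm{id}$ for some $\ell\ge1$.

For a trajectory from $U$, the solution arcs $\Phi^i(x(t))$, with $0\le t\le\Delta$ and $0\le i<\ell$, join into a closed orbit. This contradicts aperiodicity and proves Theorem 2(a). ∎

### A.5 The Lorenz system

For $a\ne0$, invariant algebraic surfaces occur in only six parameter families (Llibre & Zhang, 2002; Swinnerton-Dyer, 2002). In each of them $b\in\{1,2a,6a-2\}$, so (I1) holds. The origin gives (I3).

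**Condition (I2).** Give $x,y,z$ the weights $1,2,2$. The parts of $f$ of weights $1$ and $0$ are

$$F_1=ay\,\partial_x-xz\,\partial_y+xy\,\partial_z,\qquad F_0=-ax\,\partial_x-y\,\partial_y-bz\,\partial_z.$$

The remaining term has weight $-1$. The field $F_1$ has first integrals $P=x^2-2az$ and $Q=y^2+z^2$. Their general level curve is irreducible of genus one. Let $\mathrm dt$ be the holomorphic form on it with $\mathrm dt(F_1)=1$.

If (I2) fails, some nonzero rational 1-form satisfies $\alpha(f)=0$ and $L_f\alpha=\kappa\alpha$. Expand in decreasing weights as $\alpha=\omega+\beta+\cdots$ and $\kappa=\kappa_1+\kappa_0+\cdots$.

Since $\omega(F_1)=0$, we may divide $\alpha$ by a homogeneous rational function so that $\omega=\mathrm dP+h\,\mathrm dQ$ or $\omega=\mathrm dQ$. The equation $L_{F_1}\omega=\kappa_1\omega$ gives $\kappa_1=0$ and $F_1h=0$. Thus $\omega$ is a homogeneous rational form in $(P,Q)$. The next weight gives

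$$\beta(F_1)=-\omega(F_0),\qquad L_{F_1}\beta+L_{F_0}\omega=\kappa_0\omega.$$

By Cartan's formula, $\iota_{F_1}\mathrm d\beta=\kappa_0\omega-\iota_{F_0}\mathrm d\omega$.

Take a local family of loops $\gamma$ on the level curves, avoiding all poles. Define a vector field on the $(P,Q)$-plane by $W_\gamma=\oint_\gamma(F_0P,F_0Q)\,\mathrm dt$. The preceding identities give

$$\oint_\gamma\beta=-\omega(W_\gamma),\qquad \mathrm d\oint_\gamma\beta=-\Big(\oint_\gamma\kappa_0\,\mathrm dt\Big)\omega+\iota_{W_\gamma}\mathrm d\omega.$$

Combining them shows that $L_{W_\gamma}\omega$ is a multiple of $\omega$.

To compute $W_\gamma$, use

$$F_0P=-2aP+2a(b-2a)z,\qquad F_0Q=-2Q+2(1-b)z^2,$$

and note that $F_1(xy)=aQ-Pz-3az^2$ integrates to zero. We obtain

$$W_\gamma=\Big(\oint_\gamma\mathrm dt\Big)V_0+\Big(\oint_\gamma z\,\mathrm dt\Big)V_1,$$

$$V_0=\Big(-2aP,\ -\tfrac{2(b+2)}3Q\Big),\qquad V_1=\Big(2a(b-2a),\ \tfrac{2(b-1)}{3a}P\Big).$$

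The fields $V_0,V_1$ are generically independent, because $b\ne1$. Also $[H,W_\gamma]=-W_\gamma$ for the weight field $H=2P\partial_P+4Q\partial_Q$.

We claim that $\omega(W_\gamma)\equiv0$ for some nonzero, locally constant class $\gamma$ in the complex homology of the compact curve.

- If $\omega(H)=0$, then $0=(L_{W_\gamma}\omega)(H)=-\omega(W_\gamma)$ for every $\gamma$.
- Otherwise, $\eta=\omega/\omega(H)$ has weight zero and $\eta(H)=1$, so it is closed. For $\phi_\gamma=\eta(W_\gamma)$, the form $\mathrm d\phi_\gamma=L_{W_\gamma}\eta$ is a multiple of $\eta$. Evaluating on $H$ gives $\mathrm d\phi_\gamma=-\phi_\gamma\eta$. This equation has a one-dimensional solution space, whereas the homology has dimension two.

The claim follows. Thus $\gamma$ annihilates $(\omega(V_0)+\omega(V_1)z)\,\mathrm dt$, whose two coefficients are rational in $(P,Q)$ and not both zero.

Setting $u=xy$ maps the level curve by an isogeny onto $u^2=(P+2az)(Q-z^2)$. There $\mathrm dt=\mathrm dz/u$ and $z\,\mathrm dt$ form a basis of de Rham cohomology. The line $\mathbb C\gamma$ is therefore the annihilator of a nonzero single-valued class, so monodromy preserves it.

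For fixed general $Q$ and varying $P$, these cubics form the Legendre family. Its monodromy is generated by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right)$, which have no common invariant line. This contradiction proves (I2).

**The sampled map is not algebraic.** The flow is complete on $\mathbb R^3$, since the squared norm grows at most exponentially. An analytic algebraic function on a connected open semialgebraic set is semialgebraic (Bochnak et al., 1998, §8.1). So if $\Phi$ were algebraic, $z_0\mapsto\partial_y\Phi_1(0,0,z_0)$ would be semialgebraic.

By linearization along the invariant $z$-axis, this function equals $\xi(\Delta)$, where

$$\ddot\xi+(a+1)\dot\xi+a(1-r+z_0e^{-bt})\xi=0,\qquad \xi(0)=0,\quad\dot\xi(0)=a.$$

Its zeros are the Dirichlet eigenvalues of a regular Sturm–Liouville problem with positive weight. They form an infinite discrete set, which is not semialgebraic. This proves Theorem 2(b). ∎

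### A.6 The glycolytic oscillator

Condition (I2) is vacuous. At the equilibrium $(a/(a^2+b),a)$, the divergence is $2a^2/(a^2+b)-1-a^2-b$. It is nonzero by assumption, which gives (I3).

**Condition (I1).** Put $u=x+y$, so that $\dot u=a-y$. No line $u=\text{const}$ is invariant. An invariant algebraic curve therefore gives an algebraic function $y(u)$ with

$$(a-y)y'=(u-y)(b+y^2)-y.$$

Comparing leading Puiseux terms gives three facts.

- A branch unbounded at a finite point $u_0$ has leading term $-1/(u-u_0)$.
- A branch bounded at infinity equals $\pm i\sqrt b+1/(2u)+o(1/u)$.
- A branch unbounded at infinity has $y\sim u$. Then $x=u-y$ satisfies $x(b+y^2)=a+(y-a)x'=o(u)$, so $y=u+o(1/u)$.

The sum of all branches is a rational function. By the first fact, its coefficient of $1/u$ at infinity is minus the number of polar branches at finite points. By the other two, this coefficient is half the number of branches bounded at infinity. Both numbers must be zero.

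Hence $x=u-y$ has no poles and tends to zero on every branch at infinity. So $x\equiv0$, which forces $a=0$, a contradiction.

**The sampled map is not algebraic.** The positive quadrant is forward invariant and $\dot u\le a$ there, so $\Phi$ is analytic on the whole quadrant. Start at $(1,Y)$. From $\dot x\le a$ and $\dot u\ge-u$, we get

$$0<x\le1+a\Delta,\qquad y\ge Ye^{-\Delta}-1-a\Delta\qquad\text{on }[0,\Delta].$$

Since $\operatorname{div}f=-b-1-y^2+2xy$, Liouville's formula gives $0<\det\Phi'(1,Y)\le e^{-cY^2}$ for some $c>0$ and all large $Y$. A positive semialgebraic function cannot decay faster than every power of $Y$. This proves Theorem 2(c). ∎

### A.7 Proof of Theorem 3

**Removing the noise.** Let $m_{\alpha\beta}=\mathbb E[x(0)^\alpha x(\Delta)^\beta]$ and $e_\alpha=\mathbb E[\epsilon^\alpha]$. By independence,

$$\mathbb E[y(0)^\alpha y(\Delta)^\beta]=\sum_{\alpha'\le\alpha,\ \beta'\le\beta}\binom\alpha{\alpha'}\binom\beta{\beta'}\,m_{\alpha'\beta'}\,e_{\alpha-\alpha'}\,e_{\beta-\beta'}.$$

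The $m_{\alpha0}$ are known. The equations with $\beta=0$ are triangular with unit diagonal and determine the $e_\alpha$. The remaining equations determine the $m_{\alpha\beta}$ in the same way. Thus each clean moment is a known polynomial in finitely many observed moments.

Estimate the observed moments by medians of means, using $O(t)$ blocks (Lugosi & Mendelson, 2019). With probability at least $1-e^{-t}$, any fixed finite set of clean moments is then estimated to accuracy $\eta=C\sqrt{t/N}$, for $1\le t\le cN$.

**Part (a).** Let $\mathcal W$ be the union of the classes containing no multiple of $f^*$. By Proposition 1 and Theorem 1, the increasing open sets $\{f:O_S(f,\Phi)>0\}$ cover $\mathcal W$. By compactness, for large $S$ we have $O_S(\cdot,\Phi)\ge c_0>0$ on $\mathcal W$. The objective is zero at multiples of $f^*$.

The candidates are bounded and equicontinuous on $X$, and their divergences are uniformly bounded on $U$. So there is $\eta_0>0$ such that replacing $\Phi$ by any $X$-valued map within $L^2$ distance $\eta_0$ changes every objective value by less than $c_0/2$.

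Choose $n$ so that the projection of $\Phi$ onto $g_1,\dots,g_n$ has error below $\eta_0/4$. Its coefficients are linear combinations of clean moments. They can be estimated within $\eta_0/4$ in Euclidean norm, with probability at least $1-Ce^{-cN}$. Move each value of the estimated series to a nearest point of $X$, which at most doubles the error. The result is the required $\widehat\Phi$.

**Part (b): direction.** Let $V$ be the monomial library with the Euclidean coefficient norm. Let $\mathsf M:V\to\mathbb R^{JS}$ have entries $C_j(f,\Phi,g_s)$. Its kernels decrease with $S$, and their intersection is $\mathbb Rf^*$ by Theorem 1. Hence $\ker\mathsf M=\mathbb Rf^*$ for large $S$.

The entries of $\mathsf M$ are linear combinations of clean moments, so $\|\widehat{\mathsf M}-\mathsf M\|\le C\eta$. Let $v^*=f^*/\|f^*\|$, and let $\widehat v$ minimize $\|\widehat{\mathsf M}v\|$ over unit vectors. Then

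$$\|\mathsf M\widehat v\|\le\|\widehat{\mathsf M}v^*\|+C\eta\le2C\eta.$$

The second-smallest singular value of $\mathsf M$ is positive. Up to sign, it follows that $\|\widehat v-v^*\|\le C'\eta$.

**Part (b): scale.** Let $R$ bound $\|f^*\|$. Fix a smooth, compactly supported $\chi\ge0$ that equals $1$ on a known ball containing the visited states. Let $\Psi_v$ be the time-$\Delta$ map of $\chi v$, and set

$$G(v)=\Big(\int_U\Psi_v\,g_s\,dx\Big)_{s\le S}.$$

The map $G$ is smooth. Since $\Psi_{f^*}=\Phi$ on $U$, the clean moments provide $\widehat G$ with $\|\widehat G-G(f^*)\|\le C\eta$. Choose $\widehat\lambda$ to minimize $\|G(\lambda\widehat v)-\widehat G\|$ over a symmetric grid of mesh $N^{-1/2}$ in $[-R,R]$. Put $\widehat f=\widehat\lambda\widehat v$.

Let $\lambda^*=\|f^*\|$. If $\Psi_{\lambda v^*}=\Phi$ on $U$ for some $\lambda\ne\lambda^*$, then every point of $U$ is periodic or stationary for $\chi v^*$, and hence for $f^*$. Aperiodicity excludes this. Moreover, the derivative of $\Psi_{\lambda v^*}$ at $\lambda^*$ is $\Delta\,v^*\circ\Phi\not\equiv0$.

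One testing function therefore detects this derivative. By compactness, finitely many others separate the values of $\lambda$ outside a neighbourhood of $\lambda^*$. For large $S$, we get

$$\|G(\lambda v^*)-G(f^*)\|\ge c|\lambda-\lambda^*|\qquad\text{on }[-R,R].$$

Comparing $\widehat\lambda$ with the grid point nearest $\lambda^*$ gives $|\widehat\lambda-\lambda^*|\le C(\eta+N^{-1/2})$. Hence $\|\widehat f-f^*\|\le C\sqrt{t/N}$. ∎
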